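\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Tightness of the Longitudinal VAE Bound\\ from One Jensen Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process (GP) priors for longitudinal data combine effects shared across a population with effects specific to each subject. The longitudinal variational autoencoder (L-VAE) of Ramchandran et al.\ uses inducing points for the shared effects only, and its main theorem states that the resulting bound is always at least as tight as that of Titsias. The original proof builds an auxiliary GP, enlarges the inducing set, and then carries out block-matrix calculations. We give a direct proof. After subtracting a mean-zero term from the log-likelihood, the comparison is a single application of Jensen's inequality. The proof needs no matrix inequalities, allows singular kernel matrices, and covers both published forms of the theorem.
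\end{abstract}

\section{Introduction}
In a longitudinal study, many instances (e.g.\ patients) are each measured several times. A natural GP prior for such data adds an instance-specific process to a shared one. A few inducing points can summarise the shared process, but they carry no information about the individual process of an instance on which none of them is placed. The L-VAE \citep{ramchandran2021} therefore integrates out the instance-specific process exactly. Theorem~1 of that paper justifies this choice: for any inducing points, the L-VAE bound on the Kullback--Leibler (KL) divergence is at least as tight as the one obtained from \citet{titsias2009}.

\paragraph{Related work}
The only proof of this theorem that we know of is the original one \citep[Suppl.\ Sec.~2]{ramchandran2021}, and later work refers back to that paper \citep{ogretir2022,sinelnikov2024}. That proof defines a new GP with two indicator covariates and adds three families of inducing points. It then appeals to the monotonicity of the Titsias bound in the inducing set \citep{titsias2009,bauer2016} and discards the linearly dependent inducing variables. Finally, it simplifies a block-matrix inverse and compares two traces using the Woodbury identity and a Cholesky factor. As written, it inverts a Schur complement that is singular whenever an inducing point coincides with a training input. Other improvements of the Titsias bound have also been established through matrix identities or eigenvalue inequalities \citep{shi2020,artemev2021}. Table~\ref{table:comparison} lists the steps that our proof avoids.

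We draw on three existing ideas. First, an inducing point bound can be written as a nested expectation. This is how \citet{hensman2013} rederive the Titsias bound, and how \citet{ramchandran2021} derive theirs. Second, collapsed variational inference rests on the principle that marginalising a variable before bounding improves the bound \citep{teh2007}; \citet[Sec.~3.3]{hensman2012} discuss the two orders of operation. Third, adding a mean-zero term to an exponent before applying Jensen's inequality is known in statistical physics as constrained annealing \citep{morita1964,caravenna2005}. What we add is a choice of this term that handles, in one step, both the marginalisation and the change of inducing variables.

\begin{table}[t]
\caption{Ingredients of the two proofs, beyond the derivation of the bounds.}
\label{table:comparison}
\centering
\smallskip
\begin{tabular}{lcc}
\hline
\textbf{Ingredient} & \textbf{Original proof} & \textbf{This paper}\\
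\hline
Auxiliary GP and enlarged inducing set & yes & no\\
Monotonicity in the inducing set (cited) & yes & no\\
Block-matrix inversion & yes & no\\
Woodbury identity and trace comparison & yes & no\\
Inverse of the instance-specific kernel matrix & yes & no\\
Direct use of Jensen's inequality & no & once\\
\hline
\end{tabular}
\end{table}

\paragraph{Contributions}
The L-VAE bound and the theorem are due to \citet{ramchandran2021}. This paper provides:
\begin{itemize}
\item A short, self-contained proof of the theorem, including the version with a rank condition stated in their supplement.
\item As a by-product, an explicit lower bound on the improvement, which shows that it is strict when there are fewer inducing points than instances with a non-zero individual effect.
\end{itemize}

\section{Methods}
\paragraph{Problem setting}
Let $X$ consist of $N$ inputs from $P$ instances. Consider one latent dimension with prior $f=a+b$, where $a$ and $b$ are independent zero-mean GPs with kernel matrices $K^{(A)}$ and $K^{(R)}$, so that $f$ has kernel matrices $K=K^{(A)}+K^{(R)}$. In the L-VAE, $b$ is the instance--time interaction, which is independent across instances, and $a$ is the sum of the other components. For a noise variance $\sigma_z^2>0$, write
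\[
\Sigma=K_{XX}+\sigma_z^2I_N,\qquad \hat\Sigma=K^{(R)}_{XX}+\sigma_z^2I_N .
\]
Let $S$ be a set of $M$ inducing points and let $\bar S\subseteq S$; the main case is $\bar S=S$. Only values on $X\cup S$ matter, so we treat $a$ and $b$ as finite Gaussian vectors.

\paragraph{The two bounds}
Put $Q=K_{XS}K_{SS}^{+}K_{SX}$ and $Q^{(A)}=K^{(A)}_{X\bar S}\bigl(K^{(A)}_{\bar S\bar S}\bigr)^{+}K^{(A)}_{\bar SX}$, where $+$ denotes the pseudo-inverse (the ordinary inverse, when it exists). The Titsias and L-VAE bounds on $\log\N(\z|\zero,\Sigma)$ are, respectively,
\begin{align*}
\cL_1(\z)&=\log\N(\z|\zero,Q+\sigma_z^2I_N)-\tfrac{1}{2\sigma_z^2}\tr(K_{XX}-Q),\\
\cL_2(\z)&=\log\N(\z|\zero,Q^{(A)}+\hat\Sigma)-\tfrac12\tr\bigl(\hat\Sigma^{-1}(K^{(A)}_{XX}-Q^{(A)})\bigr).
\end{align*}
The original paper writes the last trace as a sum over instances, which is the same quantity because $\hat\Sigma$ is block diagonal. For an encoder distribution $q=\N(\bar{\boldsymbol\mu},W)$, the induced bounds on $D_{\mathrm{KL}}=D_{\mathrm{KL}}(q\,\|\,\N(\zero,\Sigma))$ are
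\begin{equation}
\label{eq:kl}
\cD_i=\int q(\z)\bigl(\log q(\z)-\cL_i(\z)\bigr)\,d\z,\qquad i=1,2.
\end{equation}

\subsection{The bounds as nested expectations}
We first recall where the two formulas come from. For $\g\sim\N(\m,V)$, with $V$ possibly singular, and positive definite $C$,
\begin{align}
\E\log\N(\z|\g,C)&=\log\N(\z|\m,C)-\tfrac12\tr(C^{-1}V),\label{eq:elog}\\
\E\,\N(\z|\g,C)&=\N(\z|\m,V+C).\label{eq:conv}
\end{align}
The first identity is the mean of a quadratic form, and the second is the density of a sum of independent Gaussians.

Fix $\z\in\mathbb{R}^N$; all expectations below are over $a$ and $b$. Each bound has its own inducing values and log-likelihood:
\begin{align*}
\bu&=f(S), & \ell_1&=\log\N(\z|f(X),\sigma_z^2I_N),\\
\bv&=a(\bar S), & \ell_2&=\log\N(\z|a(X),\hat\Sigma).
\end{align*}
Both $\ell_i$ are quadratic in Gaussian variables, and hence integrable. Given $\bu$, the vector $f(X)$ is Gaussian with covariance $K_{XX}-Q$ and mean $K_{XS}K_{SS}^{+}\bu$, and this mean has distribution $\N(\zero,Q)$. The same holds for $a(X)$ given $\bv$, with $K^{(A)}$, $\bar S$ and $Q^{(A)}$ in place of $K$, $S$ and $Q$. Applying eq.~\eqref{eq:elog} to the inner expectation and eq.~\eqref{eq:conv} to the outer one gives
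\begin{equation}
\label{eq:nested}
e^{\cL_1}=\E\,e^{\E[\ell_1|\bu]},\qquad e^{\cL_2}=\E\,e^{\E[\ell_2|\bv]}.
\end{equation}
In particular, Jensen's inequality gives $e^{\cL_i}\le\E\,e^{\ell_i}=\N(\z|\zero,\Sigma)$, so both bounds are valid and $D_{\mathrm{KL}}\le\cD_i$. Lastly, integrating out $b$ with eq.~\eqref{eq:conv} links the two likelihoods:
\begin{equation}
\label{eq:link}
\E[e^{\ell_1}|a]=e^{\ell_2}.
\end{equation}

\subsection{Comparison of the bounds}
The case $\bar S=S$ below is Theorem~1 in the main text of \citet{ramchandran2021}, and the case with the rank condition is the statement in their supplement. As in that statement, the inequality is non-strict. This is unavoidable, since both bounds are exact when $\bar S=S=X$.

\begin{theorem}
\label{th:main}
Let $S$ be any set of inducing points. Suppose that $\bar S=S$, or that $\bar S\subseteq S$ and $\rank K_{SS}=\rank K^{(A)}_{\bar S\bar S}$. Then $\cL_1(\z)\le\cL_2(\z)$ for every $\z$, and consequently $D_{\mathrm{KL}}\le\cD_2\le\cD_1$.
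\end{theorem}

\begin{proof}
First, $\bv$ determines $a(S)$ almost surely. This is trivial if $\bar S=S$. Otherwise, $\ker K_{SS}\subseteq\ker K^{(A)}_{SS}$ gives $\rank K^{(A)}_{SS}\le\rank K_{SS}=\rank K^{(A)}_{\bar S\bar S}$, so the entries of $a(S)$ span the same space of random variables as those of its subvector $\bv$. In both cases, $\bu=a(S)+b(S)$ is a function of $(\bv,b)$.

Now let
\[
\delta=\ell_2-\E[\ell_2|\bv].
\]
Since $\delta$ and $\bv$ are functions of $a$, which is independent of $b$, we have $\E[\delta|\bv,b]=\E[\delta|\bv]=0$. Hence $\E[\delta|\bu]=0$ by the tower property, and
\begin{equation}
\label{eq:chain}
e^{\cL_1}
\overset{\eqref{eq:nested}}{=}\E\,e^{\E[\ell_1-\delta|\bu]}
\;\le\;\E\,e^{\ell_1-\delta}
\overset{\eqref{eq:link}}{=}\E\,e^{\ell_2-\delta}
\overset{\eqref{eq:nested}}{=}e^{\cL_2},
\end{equation}
where the inequality is Jensen's, applied conditionally on $\bu$. Substituting into eq.~\eqref{eq:kl} gives $\cD_2\le\cD_1$.
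\end{proof}

\subsection{Size of the improvement}
\citet{ramchandran2021} argue informally that the Titsias bound needs $M\ge P$ to be accurate. A refinement of eq.~\eqref{eq:chain} makes this quantitative. It is not needed for Theorem~\ref{th:main}.

\begin{proposition}
\label{prop:gap}
In the setting of Theorem~\ref{th:main}, let $b$ be independent across instances. Let $X_0$ consist of the inputs of those instances whose identifier does not occur in $S$, and let $\lambda_j$ be the eigenvalues of $\sigma_z^{-2}K^{(R)}_{X_0X_0}$. Then, for every $\z$,
\[
\cL_2(\z)-\cL_1(\z)\ \ge\ \gamma\triangleq\tfrac12\sum_j\bigl(\lambda_j-\log(1+\lambda_j)\bigr),
\]
and hence $\cD_1-\cD_2\ge\gamma$.
\end{proposition}

The proof is in Suppl.\ Sec.~\ref{sec:gap}. The matrix $K^{(R)}_{X_0X_0}$ is block diagonal with at least $P-M$ blocks, and each non-zero block contributes a positive amount to $\gamma$. If all instances have the same non-zero block, as with a common measurement schedule, the improvement is at least proportional to $P-M$.

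\section{Discussion}
We have reduced the comparison of the L-VAE and Titsias bounds to the single chain in eq.~\eqref{eq:chain}. Apart from integrability, the chain uses only eq.~\eqref{eq:link} and three structural facts: $a$ and $b$ are independent, $\bv$ is a function of $a$, and $\bu$ is a function of $(\bv,b)$. Gaussianity serves to evaluate eq.~\eqref{eq:nested} in closed form, and the block structure of $\hat\Sigma$ makes that evaluation cheap. If eq.~\eqref{eq:nested} and eq.~\eqref{eq:link} are taken as definitions, the same proof applies to any likelihood and any independent components for which $\ell_1$ and $\ell_2$ are integrable, although the bounds may then lack closed forms.

\appendix
\section*{Supplementary Materials}
\section{Proof of Proposition~\ref{prop:gap}}
\label{sec:gap}
Let $\bw$ consist of $a$ and all values of $b$ outside $X_0$. Then $b(X_0)\sim\N(\zero,B)$, with $B=K^{(R)}_{X_0X_0}$, is independent of $\bw$, while $\bu$ and $\delta$ are functions of $\bw$. Let $\z_0$ be the part of $\z$ that corresponds to $X_0$, and put $\y=\z_0-a(X_0)$. The log-likelihood $\ell_1$ equals $\log\N(\y|b(X_0),\sigma_z^2I)$ plus a function of $\bw$. By eqs.~\eqref{eq:elog} and~\eqref{eq:conv},
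\begin{align*}
\log\E[e^{\ell_1}|\bw]-\E[\ell_1|\bw]
&=\log\frac{\N(\y|\zero,B+\sigma_z^2I)}{\N(\y|\zero,\sigma_z^2I)}+\frac{\tr B}{2\sigma_z^2}\\
&=\gamma+\frac{1}{2\sigma_z^2}\sum_j\frac{\lambda_j}{1+\lambda_j}\,\tilde y_j^2\ \ge\ \gamma,
\end{align*}
where $\tilde y_j$ are the coordinates of $\y$ in an orthonormal eigenbasis of $B$. We apply Jensen's inequality to $\E[\ell_1|\bw]-\delta$ conditionally on $\bu$, and reuse the equalities in eq.~\eqref{eq:chain}:
\[
e^{\cL_1}=\E\,e^{\E[\ell_1-\delta|\bu]}
\le\E\,e^{\E[\ell_1|\bw]-\delta}
\le e^{-\gamma}\,\E\,e^{\ell_1-\delta}
=e^{\cL_2-\gamma}.
\]
Since $\gamma$ does not depend on $\z$, eq.~\eqref{eq:kl} gives $\cD_1-\cD_2\ge\gamma$. \qed

\end{document}
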